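# Exact Symbol MAP Decoding of Bounded-Degree Codes in Expected Linear Time on Low-Noise Erasure and Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbol maximum a posteriori (MAP) decoding minimizes the bit error probability. Lu, Méasson and Montanari considered arbitrary Tanner graphs with variable degrees at most $l$ and check degrees at most $r$. For erasure probability below $1/((l-1)(r-1))$, they matched each MAP decision with probability $1-\delta$ in time $n\,{\rm Poly}(1/\delta)$. They asked for a better dependence on $\delta$ and for other channels.

We remove $\delta$ altogether. A deterministic decoder returns all symbol MAP decisions exactly, using $O(n)$ expected arithmetic operations, in two cases. The first is the erasure channel with erasure probability below $1/(r-1)$. The second is any channel whose log-likelihood ratio has a bounded density, such as the Gaussian channel, and whose Bhattacharyya parameter $B$ is at most $(lr)^{-c}$, for an absolute constant $c$. For channels with such a density, the original guarantee holds whenever $(r-1)B<1$. On the binary symmetric channel, at any rational crossover probability in $(0,1/2)$, no decoder that takes the graph as input achieves that guarantee unless ${\sf NP}\subseteq{\sf BPP}$.

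## I. Introduction

The best guess of a transmitted bit is found by comparing two sums over exponentially many codewords. On a Tanner graph without loops, belief propagation evaluates these sums in linear time. On a general sparse graph the comparison is hard for worst-case received words. One may still hope that it is easy for the words produced by a good channel.

Lu, Méasson and Montanari [1] studied this problem by adapting Weitz's self-avoiding walk tree [2]. Their complexity result [1, Proposition 3] concerns the binary erasure channel BEC$(\epsilon)$ with $\epsilon<1/((l-1)(r-1))$. It gives a decoder of complexity $n\,{\rm Poly}(1/\delta)$ such that

$$\mathbb P\{\hat x_i\ne \hat x_i^{\rm MAP}\}\le\delta\qquad\text{for every bit } i. \tag{1}$$

They proposed improving the dependence on $\delta$ and treating other channels. This paper does both.

### A. Qualitative Features and Relation to Approximate Decoding

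Let $\mu_i$ be the posterior probability that bit $i$ equals $1$. An estimate of $\mu_i$ that is accurate on average gives a nearly optimal bit error rate. Finding the MAP decision itself is harder, for two reasons.

First, $\mu_i$ can be very close to $1/2$. On the Gaussian channel it can lie within $\eta$ of $1/2$ with probability of order $\eta$. To keep the expected work per bit bounded, we must reach precision $\eta$ at a cost well below $1/\eta$. Averaging posterior samples costs $1/\eta^2$, even if the samples are exact.

Second, the decoder has to know when to stop. Distant channel outputs can overturn a decision, so a bound on their average influence is not enough. We need an error bound that is valid for the word actually received and is cheap to compute.

### B. Contributions and Outline

Call a channel *smooth* if its log-likelihood ratio is almost surely finite and has a bounded density under each input. Let $B$ denote the Bhattacharyya parameter. We prove the following for arbitrary Tanner graphs with degree bounds $l,r\ge2$.

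$(i)$ On a smooth channel with $B\le(lr)^{-c}$, where $c$ is an absolute constant, all symbol MAP decisions can be computed exactly in $O(n)$ expected arithmetic operations (Proposition 3). This is the main result.

$(ii)$ The same holds on BEC$(\epsilon)$ for $\epsilon<1/(r-1)$ (Proposition 2). This range is $l-1$ times that of [1].

$(iii)$ On any binary-input memoryless channel with $(r-1)B<1$, the marginals can be estimated deterministically with mean error $\delta$ in time $n\,{\rm Poly}(1/\delta)$. On smooth channels this gives (1) (Proposition 1).

$(iv)$ Consider a symmetric channel with finitely many outputs, positive rational transition probabilities and nonzero capacity. Unless ${\sf NP}\subseteq{\sf BPP}$, no polynomial-time decoder that takes the graph as input achieves (1) for a small constant $\delta$, even when $l=r=3$ (Proposition 4).

Halting the decoder in $(i)$ or $(ii)$ after $O(n/\delta)$ steps leaves all $n$ decisions equal to the MAP decisions with probability at least $1-\delta$. Thus $(ii)$ contains the result of [1].

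The closest earlier work is by Zhao, Yuan and Liu [3]. They compute an exact minimum-weight correction in expected linear time for every bounded-degree classical or quantum code at low noise. Xu and Hassibi [4] had obtained expected polynomial time for a class of expander codes. Both papers find the single most likely word, whereas symbol decisions depend on sums over all codewords. By [3] and $(iv)$, the two problems have different complexity on the low-noise binary symmetric channel, unless ${\sf NP}\subseteq{\sf BPP}$. One step of our decoder, Lemma 6, is a soft-input counterpart of the result of [3]. As in that paper, large clusters are excluded by local tests.

Kudekar and Macris [5] proved that averaged correlations decay at low noise, for bounded-degree codes and a class of symmetric channels. Related bounds on conditional mutual information appear in [6], [7]. Such bounds do not certify individual decisions. Moreover, exhaustive decoding of a ball of radius $\log(1/\delta)$ can cost $\exp({\rm Poly}(1/\delta))$.

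We borrow several ideas. Growing a set along its first violated check, and the resulting condition $(r-1)B<1$, come from Dumer, Kovalev and Pryadko [8]. Exchanging two independent samples on a set where they disagree goes back to van den Berg [9]. Moitra [10] computed marginals by a linear program on a coupling tree. Our program minimizes the mass of unlikely patterns at the truncation depth, so it needs no a priori bounds on marginals. Raising the precision until a random gap is resolved is familiar from smoothed analysis [11].

Section II constructs the tree and the linear program. Section III gives three rules for truncating the tree and proves $(i)$–$(iii)$. Section IV proves $(iv)$.

## II. Decoding through a Parity Search Tree

Let $G$ be a Tanner graph with variable set $V$, where $|V|=n$. Variable degrees are at most $l$ and check degrees lie between $1$ and $r$, with $l,r\ge2$. Variables and checks are ordered, and $\partial a$ is the set of variables in check $a$. We identify binary words with subsets of $V$ and add them modulo $2$.

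A uniformly random codeword $X$ is sent through a memoryless channel with transition densities $Q(y|x)$. The channel need not be symmetric. We write

$$B=\int\sqrt{Q(y|0)Q(y|1)}\,dy .$$

The posterior on codewords is $\mu(x)\propto\prod_jQ(y_j|x_j)$, and $\mu_i=\mu\{x_i=1\}$. The symbol MAP decision $\hat x_i^{\rm MAP}$ is $1$ if $\mu_i>1/2$ and $0$ otherwise.

The decoder receives the adjacency lists of $G$ and the numbers $Q(y_j|0),Q(y_j|1)$. There is no preprocessing. In Sections II and III, arithmetic operations and comparisons have unit cost. Constants in $O(\cdot)$ and ${\rm Poly}(\cdot)$ depend only on $l$, $r$ and the channel.

### A. The Search Tree

Fix $i\in V$ and $t\ge1$. The following procedure looks for a small codeword inside an unknown codeword that contains $i$. Each question asks for the parity of the unknown word on a set. The first question concerns $\{i\}$ and has answer $1$. Set $T=\{i\}$ and repeat these steps.

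1. If $T$ is a codeword, stop. The search is *closed*.
2. If $|T|=t$, stop. The search is *truncated*.
3. Let $a$ be the first check violated by $T$, and let $S=\partial a\setminus T$. If $S$ is empty, stop. The search is *dead*.
4. While $|S|>1$, ask about the set $S'$ of the first $\lceil|S|/2\rceil$ elements of $S$. Replace $S$ by $S'$ if the answer is $1$, and by $S\setminus S'$ otherwise. When one element remains, add it to $T$.

The *search tree* consists of all possible answer strings $u$. Its root $o$ is the string $1$, and each internal node $u$ has children $u0$ and $u1$. The questions answered by $u$ define a linear map $A_u:\{0,1\}^V\to\{0,1\}^{|u|}$, and $A_{u0}=A_{u1}$. At a leaf $u$, let $T_u$ be the final set.

Each round adds one of at most $r-1$ variables. Hence there are at most $(r-1)^{t-1}$ truncated leaves. Also $|u|\le1+(t-1)\lceil\log_2(r-1)\rceil$. So there are at most $(2r)^t$ leaves, and at most $(2r)^{2t}$ pairs $(u,\sigma)$ with $\sigma\in\{0,1\}^{|u|}$.

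**Fact 1.** *For every leaf $u$ there is a linear map $R_u:\{0,1\}^{|u|}\to\{0,1\}^{T_u}$ such that $R_uA_ux=x|_{T_u}$ for every codeword $x$, and $R_uu$ is the all-one vector $\mathbf 1$.*

*Proof.* Keep fixed the sets visited on the way to $u$, and let $\sigma\in\{0,1\}^{|u|}$. Assign the value $\sigma_1$ to $i$. At step 3, assign to $S$ the sum of the values on $\partial a\cap T$. At each split, assign the corresponding entry of $\sigma$ to $S'$, and the difference to $S\setminus S'$. When $S$ is a singleton, this gives the value of the new variable.

The rule is linear in $\sigma$. If $\sigma=A_ux$, it assigns the true parities of $x$, because $x$ satisfies check $a$. If $\sigma=u$, then by induction the current set $S$ always receives $1$, because $|\partial a\cap T|$ is odd. ∎

### B. A Linear Program on the Tree

At a leaf $u$, put $q_u(\xi)=\prod_{j\in T_u}Q(y_j|\xi_j)$ and

$$p_u(\sigma)=\frac{q_u(R_u\sigma)}{q_u(R_u\sigma)+q_u(R_u\sigma+\mathbf 1)},$$

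with $0/0=1/2$. Fact 1 gives $p_u(\sigma+u)=1-p_u(\sigma)$.

At a truncated leaf, call $\sigma$ *bad* if $p_u(\sigma)\le1/2$. At a dead leaf, call $\sigma$ bad if $R_u\sigma$ violates the last check $a$. There $\partial a\subseteq T_u$ and $|\partial a|$ is odd. In both cases, at least one of $\sigma$ and $\sigma+u$ is bad.

At a closed leaf, write $\sigma'=\sigma+A_uT_u$. Since $T_u$ is a codeword containing $i$, we have $\sigma'_1\ne\sigma_1$ and $R_u\sigma'=R_u\sigma+\mathbf 1$.

A *pseudo-marginal* $m$ assigns to every node $u$ a probability distribution $m_u$ on $\{0,1\}^{|u|}$. At internal nodes we require that $m_{u0}=m_{u1}$ and that their marginal on the first $|u|$ coordinates is $m_u$. Its cost is

$$\Phi(m)=\sum_{u\ \text{truncated or dead}}m_u(\text{bad})+\sum_{u\ \text{closed}}\ \sum_{\sigma:\,\sigma_1=0}\big|(1-p_u(\sigma))\,m_u(\sigma)-p_u(\sigma)\,m_u(\sigma')\big| .$$

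Let $\pi_u$ be the law of $A_ux$ under $\mu$. Then $\pi$ is a pseudo-marginal. Define

$$J_i^t=\sum_{u\ \text{truncated}}\pi_u(\text{bad}).$$

**Lemma 1.** *We have $\Phi(\pi)=J_i^t$. Every pseudo-marginal $m$ satisfies $|m_o(1)-\mu_i|\le\Phi(m)+J_i^t$.*

*Proof.* At a dead leaf, $\pi_u(\text{bad})=0$ by Fact 1. At a closed leaf, the bijection $x\mapsto x+T_u$ of the code gives

$$(1-p_u(\sigma))\,\pi_u(\sigma)=p_u(\sigma)\,\pi_u(\sigma')\qquad\text{for all }\sigma. \tag{2}$$

This proves the first claim.

For the second, set

$$d_u=\sum_\sigma(-1)^{\sigma_1}m_u(\sigma)\,\pi_u(\sigma+u).$$

At the root, $d_o=m_o(0)\mu_i-m_o(1)(1-\mu_i)=\mu_i-m_o(1)$. At an internal node, summing over the last coordinates of the two factors gives $d_{u0}+d_{u1}=d_u$. Hence $d_o$ is the sum of $d_u$ over the leaves.

At a truncated or dead leaf, one of $\sigma$ and $\sigma+u$ is bad. Therefore $|d_u|\le m_u(\text{bad})+\pi_u(\text{bad})$.

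At a closed leaf, fix $\sigma$ with $\sigma_1=0$ and write $p=p_u(\sigma)$. Equation (2), applied to $\sigma+u$, shows that

$$\pi_u(\sigma+u)=(1-p)M,\qquad\pi_u(\sigma'+u)=pM$$

for some $M\in[0,1]$. The pair $\sigma,\sigma'$ thus contributes $M[(1-p)m_u(\sigma)-p\,m_u(\sigma')]$ to $d_u$. Summing absolute values over pairs and leaves completes the proof. ∎

**Lemma 2.** *There is an absolute integer $c_0\ge1$ with the following property. Given $i$, $t$ and $\eta\in(0,1/2)$, one can compute in time $O\big(((2r)^t\log(1/\eta))^{c_0}\big)$ a number $\nu_i^t$ such that*

$$|\nu_i^t-\mu_i|\le2J_i^t+\eta .$$

*Proof.* Build the tree and determine the bad strings. At closed leaves, use bisection to round each $p_u(\sigma)$ to a dyadic rational within $\eta(2r)^{-t}/2$. This changes $\Phi(m)$ by at most $\eta/2$, for every $m$.

Minimizing the rounded cost is a rational linear program. It has $O((2r)^{2t})$ variables and constraints, and its coefficients have $O(t+\log(1/\eta))$ bits. Such a program can be solved exactly in time polynomial in its bit length [12]. A minimizer satisfies $\Phi(m)\le\Phi(\pi)+\eta$. Return $m_o(1)$ and apply Lemma 1. ∎

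## III. Truncating the Tree

We first use the same depth for all bits and all received words. We then let the depth depend on the received word, which makes the decoder exact.

### A. Fixed Depth Scheme

Let $g_i=|\mu_i-1/2|$. The next lemma is the only place where we use the bounded density.

**Lemma 3.** *On a smooth channel, $\mathbb P\{g_i\le\eta\}=O(\eta)$. In particular, $\mathbb E\,g_i^{-1/8}=O(1)$.*

*Proof.* We may assume $\eta\le1/4$. If bit $i$ vanishes on the whole code, then $g_i=1/2$. Otherwise $\log((1-\mu_i)/\mu_i)=L_i+L'$, where $L_i=\log(Q(y_i|0)/Q(y_i|1))$ and $L'$ depends only on the other outputs. The event $g_i\le\eta$ implies $|L_i+L'|\le6\eta$. Given $X$ and the other outputs, $L_i$ has a bounded density. ∎

**Proposition 1.** *Consider any binary-input memoryless channel with $(r-1)B<1$, and let $\delta\in(0,1)$. A deterministic algorithm with worst-case time $n\,{\rm Poly}(1/\delta)$ returns estimates with $\mathbb E|\nu_i-\mu_i|\le\delta$ for all $i$. The decisions $\hat x_i=\mathbb I(\nu_i>1/2)$ have bit error probability within $2\delta$ of the optimum. If the channel is smooth, (1) can also be achieved in time $n\,{\rm Poly}(1/\delta)$.*

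*Proof.* Let $u$ be a truncated leaf and $T=T_u$. Since $\mu$ is the conditional law of $X$,

$$\mathbb E\,\pi_u(\text{bad})=\mathbb P\{q_u(X|_T+\mathbf 1)\ge q_u(X|_T)\}\le\mathbb E\sqrt{\frac{q_u(X|_T+\mathbf 1)}{q_u(X|_T)}}=B^t .$$

Thus $\mathbb EJ_i^t\le((r-1)B)^t$, which is at most $\delta/3$ for some $t=O(\log(3/\delta))$. Apply Lemma 2 to each bit with $\eta=\delta/3$.

If $\hat x_i\ne\hat x_i^{\rm MAP}$, then $g_i\le|\nu_i-\mu_i|$. The excess error probability is therefore $\mathbb E[2g_i\,\mathbb I(\hat x_i\ne\hat x_i^{\rm MAP})]\le2\delta$. On a smooth channel, Lemma 3 and Markov's inequality give

$$\mathbb P\{\hat x_i\ne\hat x_i^{\rm MAP}\}\le\mathbb P\{g_i\le\sqrt\delta\}+\mathbb P\{|\nu_i-\mu_i|\ge\sqrt\delta\}=O(\sqrt\delta).$$

Replacing $\delta$ by a small multiple of $\delta^2$ yields (1). ∎

### B. Exact Scheme: Erasure Channel

On the BEC we can cut a branch as soon as it reaches an unerased bit. No linear program is needed.

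**Proposition 2.** *On ${\rm BEC}(\epsilon)$ with $\epsilon<1/(r-1)$, a deterministic decoder computes all marginals $\mu_i$, and hence all symbol MAP decisions, exactly in expected time $O(n)$.*

*Proof.* Take $t>n$, so that nothing is truncated. The *erased search* from $i$ enumerates, depth first, the sets $T$ of Section II-A that consist of erased bits. It passes directly from $T$ to $T\cup\{j\}$ for each erased $j\in\partial a\setminus T$. There are at most $(r-1)^{k-1}$ candidates of size $k$, counted with multiplicity. Each is erased with probability $\epsilon^k$ and takes time $O(k)$ to process. The expected cost is therefore $O(1)$.

Let $Z$ be an erased nonzero codeword that is minimal under inclusion and contains $i$. Answering the questions according to $Z$ keeps $T\subseteq Z$ and never leads to a dead leaf. By minimality the search closes at $T=Z$. So the erased search finds $Z$. These statements also hold for the code defined by any fixed subset of the checks.

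Every codeword is a disjoint union of minimal ones. Hence the erased search decides whether some erased codeword contains $i$. If one does, then $\mu_i=1/2$. Otherwise $\mu_i=x_i$ for every codeword $x$ that agrees with the unerased bits.

To find such an $x$, fill the erasures with zeros and process the checks in order. Suppose that $x$ satisfies the checks before $a$ and violates $a$. Then $x+X$ is an erased codeword of the earlier checks, and it violates $a$. So does one of its minimal pieces. The erased searches from the variables of $\partial a$, using only the earlier checks, therefore find an erased word that satisfies those checks and violates $a$. Add it to $x$.

The cost of these searches depends only on $a$ and the erasure pattern, and has mean $O(1)$. There are at most $ln$ checks. ∎

### C. Exact Scheme: Smooth Channels

**Proposition 3.** *There is an absolute constant $c$ such that the following holds for all $l,r\ge2$. On every smooth channel with $B\le(lr)^{-c}$, a deterministic decoder returns all $n$ symbol MAP decisions in expected time $O(n)$. Its output is exact for every received word with finite log-likelihood ratios.*

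The Gaussian channel with inputs $\pm1$ and noise variance $\sigma^2$ is smooth, with $B=e^{-1/(2\sigma^2)}$. For this channel the condition is $\sigma^2\le1/(2c\log(lr))$.

The decoder first finds a most likely codeword, and from it a bound on $J_i^t$ that is valid for every $t$. It then increases $t$ separately for each bit until the decision is certain. We prepare the proof with three lemmas.

Set

$$D=(lr)^3,\qquad\theta=(lr)^{-64-32c_0},\qquad\rho=4r\theta,\qquad c=5(64+32c_0)+2 .$$

Since $l,r\ge2$, the assumption on $B$ and these choices give

$$B\le\theta^5/16,\qquad\theta^{1/16}\le1/(4D),\qquad\rho\le(2r)^{-32c_0}. \tag{3}$$

Two variables are *adjacent* if they share a check. Distances, connected sets and components refer to this adjacency. A check meets at most one component of a word. Consequently, each component satisfies every check that the word satisfies.

A *chain* is a nonempty sequence of distinct variables in which consecutive entries are at distance at most $3$. At most $D^{k-1}$ chains of length $k$ have a given variable in a given position. The cube of a connected graph on at least three vertices has a Hamiltonian cycle [13]. Hence every connected set can be listed as a chain that starts, or ends, at any prescribed element.

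A set $Z\subseteq V\setminus T$ is *attached* to $T$ if every component of $T\cup Z$ meets $T$. In that case $T\cup Z$ can be partitioned into connected sets, each containing exactly one element of $T$. At most $D^k$ connected sets of size $k+1$ contain a given variable. Therefore

$$\sum_{Z\text{ attached to }T}\beta^{|Z|}\le\Big(\sum_{k\ge0}(D\beta)^k\Big)^{|T|}\le2^{|T|}\qquad\text{for }0\le\beta\le\frac1{2D}. \tag{4}$$

For any word $x$, define

$$w_j(x)=\frac{Q(y_j|x_j+1)}{Q(y_j|x_j)},\qquad h_j(x)=\theta^{-2}\,w_j(x)\max\{1,w_j(x)\}.$$

A set or chain as subscript denotes the product over its elements. Thus flipping $S$ multiplies the likelihood of $x$ by $w_S(x)$. We abbreviate $w_S=w_S(X)$. Let

$$K_v(x)=\max\Big\{1,\ \max_{\text{chains }P\text{ ending at }v}h_P(x)\Big\}.$$

For every connected set $S$ containing $v$,

$$w_S(x)\le\prod_{j\in S}w_j(x)\max\{1,w_j(x)\}\le K_v(x)\,\theta^{2|S|}. \tag{5}$$

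The first lemma is the error certificate. It makes no assumption on how the received word was generated.

**Lemma 4.** *For every codeword $x$ and all $i,t$, we have $J_i^t\le K_i(x)\rho^t$.*

*Proof.* Let $T=T_u$ for a truncated leaf $u$. This set is connected, contains $i$ and has size $t$. By definition, $\pi_u(\text{bad})=\mu\{x':w_T(x')\ge1\}$.

For a codeword $x'$, let $\Gamma$ be the union of the components of $x+x'$ that meet $T$. Then $\Gamma$ is a codeword, possibly empty, and $Z=\Gamma\setminus T$ is attached to $T$. Since $\mu(x')=w_\Gamma(x)\,\mu(x'+\Gamma)$, the codewords $x'$ that give a particular $\Gamma$ have total mass at most $w_\Gamma(x)$. They all satisfy $w_T(x')=w_{T\setminus\Gamma}(x)/w_{T\cap\Gamma}(x)$.

Bounding the indicator of $w_T(x')\ge1$ by $w_T(x')^{1/2}$, we get

$$\pi_u(\text{bad})\le\sum_\Gamma w_\Gamma(x)\left(\frac{w_{T\setminus\Gamma}(x)}{w_{T\cap\Gamma}(x)}\right)^{1/2}=\sum_\Gamma\big(w_T(x)\,w_Z(x)^2\big)^{1/2}.$$

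Both $w$ and $w^2$ are at most $w\max\{1,w\}$. By (5) applied to $T\cup Z$, each term is at most $K_i(x)^{1/2}\theta^{t+|Z|}$. There are at most $2^t$ choices of $T\cap\Gamma$, so (4) gives $\pi_u(\text{bad})\le K_i(x)^{1/2}(4\theta)^t$. Finally, there are at most $r^t$ truncated leaves, and $K_i(x)\ge1$. ∎

The words used by the decoder depend on the noise. We therefore bound $K_v$ simultaneously over a class that contains them. Call a word $x$ *admissible* if $w_\Gamma\ge1$ for every component $\Gamma$ of $x+X$.

The word $X$ is admissible. So is any word $x$ of maximum likelihood subject to a subset of the checks. Indeed, $x+\Gamma$ satisfies the same subset of checks, so $1/w_\Gamma=w_\Gamma(x)\le1$.

**Lemma 5.** *There are random variables $U_P$, indexed by chains, and $K_v^*$, indexed by variables, such that every admissible $x$ satisfies $h_P(x)\le U_P$ and $K_v(x)\le K_v^*$. Moreover,*

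$$\mathbb E\,U_P^{1/8}\le\theta^{|P|},\qquad\mathbb E\,(K_v^*)^{1/8}\le2 .$$

*Proof.* For any set $T$, define

$$W_T=w_T\max_{Z\text{ attached to }T}w_Z^2 .$$

Let $x$ be admissible, and let $\Gamma$ be the union of the components of $x+X$ that meet $T$. Since $w_\Gamma\ge1$,

$$w_T(x)=\frac{w_{T\setminus\Gamma}}{w_{T\cap\Gamma}}\le\frac{w_{T\setminus\Gamma}}{w_{T\cap\Gamma}}\,w_\Gamma^2=w_T\,w_{\Gamma\setminus T}^2\le W_T .$$

Given $X$, the $w_j$ are independent, with $\mathbb E\,w_j^{1/2}=B$ and $\mathbb E\,w_j^{1/4}\le\sqrt B$. Replacing the maximum by a sum and using (4), we obtain

$$\mathbb E\,W_T^{1/4}\le(2\sqrt B)^{|T|}\le1 .$$

Now $h_P(x)=\theta^{-2|P|}w_P(x)w_S(x)$, where $S=\{j\in P:w_j(x)>1\}$. We may therefore take

$$U_P=\theta^{-2|P|}\,W_P\max_{S\subseteq P}W_S .$$

The Cauchy–Schwarz inequality and (3) give

$$\mathbb E\,U_P^{1/8}\le\theta^{-|P|/4}\,(2\sqrt B)^{|P|/2}\,2^{|P|/2}=\big(2(B/\theta)^{1/4}\big)^{|P|}\le\theta^{|P|}.$$

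Let $K_v^*$ be the maximum of $1$ and of all $U_P$ with $P$ ending at $v$. Then $\mathbb E(K_v^*)^{1/8}\le1+\sum_{k\ge1}D^{k-1}\theta^k\le2$. ∎

**Lemma 6.** *A most likely codeword $x$ and all the numbers $K_v(x)$ can be computed exactly in expected time $O(n)$.*

*Proof.* Start from the bitwise hard decisions and impose the checks one at a time. Throughout, $x$ will have maximum likelihood subject to the checks imposed so far. In particular it will be admissible.

*Maintaining $K_v(x)$.* Call a chain *live* if each of its nonempty prefixes $P$ has $h_P(x)\ge1$. If $K_v(x)>1$, a chain attaining the maximum is live, since deleting a prefix of value below $1$ would increase its value. We store all live chains with their values. Each is entered in a doubly linked list for each of its variables. Scanning the list of $v$ then gives $K_v(x)$.

Every chain ever stored has $U_P\ge1$. Define

$$N_v=1+\sum_{\text{chains }P\ni v}|P|\;\mathbb I(U_P\ge1).$$

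Lemma 5 gives $\mathbb P\{U_P\ge1\}\le\theta^{|P|}$. By Minkowski's inequality,

$$(\mathbb EN_v^2)^{1/2}\le1+\sum_{k\ge1}k^2D^{k-1}\theta^{k/2}=O(1). \tag{6}$$

Prefixes of live chains are live. Hence a depth-first search finds the initial live chains at cost $O(\sum_vN_v)$. The final values $K_v(x)$ are read at the same cost.

When a set $S$ is flipped, only chains meeting $S$ are affected, and we delete those that are stored. Now consider a chain that meets $S$ and is live after the flip. Its part before the first element of $S$ is either empty, or a stored chain ending within distance $3$ of $S$. We scan the lists of these endpoints, append elements of $S$, and continue depth first while the chain stays live. We also start afresh from each element of $S$. The update costs $O(\sum_vN_v)$, where the sum is over the variables within distance $3$ of $S$.

*Imposing check $a$.* If $x$ satisfies $a$, nothing changes. Otherwise, call a connected set a *repair* if it satisfies the earlier checks and violates $a$.

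Let $x'$ satisfy all checks up to and including $a$. One component of $x+x'$ is a repair. Every other component $\Gamma$ satisfies the earlier checks, so $w_\Gamma(x)\le1$ by optimality of $x$. It follows that a new optimum is obtained by flipping a repair $S$ with the largest $w_S(x)$.

Read off $K=\max_{v\in\partial a}K_v(x)$. In round $k=1,2,\dots$, list the repairs of size at most $k$ by enumerating chains that start in $\partial a$. Stop when the best of them has $w_S(x)\ge K\theta^{2k}$. By (5), no larger repair is better. A repair exists because the code is nonempty, so this search always terminates. Let $k_a$ be its last round, with $k_a=0$ if no search was needed.

*Expected cost.* Let $K^*=\max_{v\in\partial a}K_v^*$, and suppose that $K^*\le\theta^{-k}$ for some $k\ge1$. If $x$ violates $a$, the component $\Gamma$ of $x+X$ that meets $\partial a$ is a repair. Admissibility of $x$, together with (5) for the word $X$, gives

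$$1\le w_\Gamma\le K^*\theta^{2|\Gamma|}.$$

Hence $|\Gamma|\le k$, and

$$w_\Gamma(x)=1/w_\Gamma\ge1/K^*\ge K^*\theta^{2k}\ge K\theta^{2k}.$$

So the search stops by round $k$. Lemma 5 now gives $\mathbb P\{k_a>k\}\le2r\theta^{k/8}$.

On the event $k_a=k\ge1$, the enumeration costs $O((2D)^k)$. Reading $K$ and updating the lists costs $O(\sum_vN_v)$, summed over the $O(D^k)$ variables within distance $k+2$ of $\partial a$. By (6) and Cauchy–Schwarz, the expected cost of check $a$ is

$$O\Big(1+\sum_{k\ge1}(2D)^k\,\mathbb P\{k_a\ge k\}^{1/2}\Big)=O\Big(\sum_{k\ge0}\big(2D\theta^{1/16}\big)^k\Big)=O(1),$$

where the last step uses (3). Summing over the at most $ln$ checks proves the lemma. ∎

*Proof of Proposition 3.* Compute $x$ and $K_i=K_i(x)$ by Lemma 6. For each bit $i$ and for $t=1,2,\dots,n$, run Lemma 2 with $\eta=\rho^t$. By Lemma 4,

$$|\nu_i^t-\mu_i|\le3K_i\rho^t. \tag{7}$$

Stop as soon as $|\nu_i^t-1/2|>3K_i\rho^t$, and return $\mathbb I(\nu_i^t>1/2)$. By (7) this is the MAP decision. If the test still fails at $t=n$, compute $\mu_i$ by summing over all words. Thus the output is always exact.

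By (3), round $t$ costs $O((2r)^{2c_0t})=O(\rho^{-t/16})$. This bound also covers the exhaustive sum in round $n$. If $\tau$ is the last round, the total cost for bit $i$ is $O(\rho^{-\tau/16})$.

If the test fails in round $t$, then (7) gives $g_i\le6K_i\rho^t$. Apply this to $t=\tau-1$ when $\tau>1$, and use $K_i^*/g_i\ge2$ when $\tau=1$. In both cases $\rho^{-\tau}=O(K_i^*/g_i)$. The expected cost for bit $i$ is therefore at most a constant times

$$\mathbb E\,(K_i^*/g_i)^{1/16}\le\Big(\mathbb E\,(K_i^*)^{1/8}\ \mathbb E\,g_i^{-1/8}\Big)^{1/2}=O(1),$$

by Lemmas 3 and 5. Summing over $i$ completes the proof. ∎

## IV. Theoretical Limits

Smoothness cannot be dropped from Proposition 3, or from the last claim of Proposition 1. With discrete outputs, the evidence near a bit can cancel exactly. The decision then rests on exponentially small terms, and these can encode a hard problem.

Call a channel *symmetric* if its outputs admit an involution $y\mapsto\bar y$ with $Q(y|0)=Q(\bar y|1)$. In this section, time is measured in the Turing model.

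**Proposition 4.** *Fix a symmetric channel with finitely many outputs, positive rational transition probabilities and nonzero capacity. There is $\delta_0>0$ with the following property. Suppose that a possibly randomized decoder takes $(G,y)$ as input, runs in expected polynomial time, and achieves (1) with $\delta=\delta_0$ on all Tanner graphs with degrees at most $3$. Then ${\sf NP}\subseteq{\sf BPP}$.*

*For the binary symmetric channel with rational crossover probability $p\in(0,1/2)$, one can take $\delta_0=p^2(1-p)^2/4$.*

*Proof.* By symmetry, the ratios $w_j=w_j(X)$ are i.i.d. and independent of $X$. Their logarithms are bounded, and $\kappa=-\mathbb E\log w_j>0$. There is $\omega\in(0,1)$ such that $w_j$ takes each of the values $\omega$ and $1/\omega$ with positive probability.

We reduce from exact cover by triples, encoding covers by parity checks as in [14]. An instance has $3q$ elements, each lying in at most three of the given triples. Deciding whether $q$ of the triples cover all elements is NP-complete [15, problem SP2]. There are at most $3q$ triples, and we may assume that $q$ is large.

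*Two codes.* Let $N=2q^4$. A *block* is a path of $N$ bits, forced to be equal by checks of degree two. Make one block with value $z_S$ for each triple $S$, and one more with value $z$. For each element $e$, impose

$$z+\sum_{S\ni e}z_S=0,$$

using different bits of a block for different constraints. Split each constraint of degree four into two of degree three, using one auxiliary bit. Call the resulting code $\mathcal C_1$. It has at most $2^{3q+1}$ words.

Let $b$ be the least number of nonzero blocks in a word of $\mathcal C_1$ with $z=1$, with $b=\infty$ if there is no such word. If an exact cover exists, then $b=q+1$. Otherwise $b\ge q+2$.

Let $\mathcal C_2$ be a separate repetition code on a path of $(q+3/2)N$ bits, with value $z'$. Let $s'$ be the product of the $w_j$ over this path, and define

$$s=\frac{\sum_{Z\in\mathcal C_1:\ z=1}w_Z}{\sum_{Z\in\mathcal C_1:\ z=0}w_Z}.$$

The sum over all blocks of $|\log w_{\rm block}+\kappa N|$ has mean $O(q\sqrt N)=o(N)$. The auxiliary bits contribute $O(q)$ to any $\log w_Z$, and $\log|\mathcal C_1|=O(q)$. The standard deviation of $\log s'$ is $O(\sqrt{qN})$. Hence, with probability $1-o(1)$,

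$$-\log s=\kappa Nb+o(N),\qquad-\log s'=\kappa N(q+3/2)+o(N).$$

In that case $s>s'$ if an exact cover exists, and $s<s'$ if none does.

*Comparing the codes.* Add four bits $x_1,\dots,x_4$ and the checks

$$x_1+x_2=0,\qquad x_1+x_3+z=0,\qquad x_1+x_4+z'=0,$$

attached to unused copies of $z$ and $z'$. All degrees are at most $3$. The posterior odds against the transmitted value $X_1$ equal

$$w_1w_2\cdot\frac{w_3+s}{1+w_3s}\cdot\frac{w_4+s'}{1+w_4s'}.$$

Let $\mathcal E$ be the event that $w_1=w_3=\omega$ and $w_2=w_4=1/\omega$. It is independent of $(X,s,s')$, and its probability $p_0>0$ depends only on the channel. On $\mathcal E$ the odds are $f(s)/f(s')$, where $f(s)=(\omega+s)/(1+\omega s)$ is strictly increasing. Thus, given $\mathcal E$ and with probability $1-o(1)$, we have $\hat x_1^{\rm MAP}\ne X_1$ if and only if an exact cover exists.

*The reduction.* Take $\delta_0=p_0/4$. Sample $X$ by Gaussian elimination and simulate the channel conditionally on $\mathcal E$. Run the decoder, and answer yes if $\hat x_1\ne X_1$.

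Given $\mathcal E$, the decoder differs from MAP with probability at most $1/4$. Its conditional expected time is still polynomial, so a polynomial time limit adds at most $1/20$ to the error. The total error is below $1/3$ for large $q$. For the binary symmetric channel, $p_0=p^2(1-p)^2$. ∎

On these channels Proposition 1 still gives a nearly optimal bit error rate when $(r-1)B<1$. The hard decisions are near-ties, which barely affect that rate.

Two questions remain open. The constant $c$ in Proposition 3 is large, and we do not know whether exact decoding in expected linear time extends to all smooth channels with $(r-1)B<1$. Also, Proposition 4 does not cover decoders that are allowed unlimited preprocessing of the graph.
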